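# Lower Complexity Bounds for the Adaptive Spectral Projected Gradient Method for Sparse Inverse Covariance Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the worst case of Lu's adaptive spectral projected gradient (ASPG) method for $l_1$-penalized inverse covariance selection. The method caps the eigenvalues of the estimate and raises the cap in stages, and Lu proved that it terminates finitely. We assume a zero starting point, an Armijo parameter of at most $1/10$, and sufficiently wide stepsize safeguards.

We show that the method reaches duality gap $\epsilon$ in $O(n^2\bar\beta^2\bar\rho^2/\epsilon)$ iterations plus a logarithmic term, where $\bar\beta$ bounds the caps and $\bar\rho$ is the largest penalty. For small penalties and sufficiently small $\epsilon$, the leading term is attained in every dimension $n\ge7$. Order $1/\epsilon$ is needed even on $7\times7$ covariance matrices close to the identity, chosen for the given $\epsilon$, on which the nonadaptive method needs $O(\log(1/\epsilon))$ iterations. Further, for every $\delta>0$ and any given initial stepsize, there is a single instance on which the ASPG method needs $\Omega(\epsilon^{-1+\delta})$ iterations in exact arithmetic, while the nonadaptive method converges linearly. The lower bounds come from an attracting zigzag of the Barzilai–Borwein iteration, which the cap creates.

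## 1 Introduction

The edges of a Gaussian graphical model correspond to the nonzero off-diagonal entries of its inverse covariance matrix. Given a sample covariance matrix $\Sigma\succeq0$ of order $n$ and a symmetric matrix $\rho$ of nonnegative penalties, a standard estimate of this matrix is the solution $X^*$ of

$$\max_{X\succ0}\ \Big\{f(X):=\log\det X-\langle\Sigma,X\rangle-\sum_{i,j}\rho_{ij}|X_{ij}|\Big\}.\tag{1}$$

The case of equal penalties was studied by d'Aspremont et al. [7], and Yuan and Lin [17] left the diagonal unpenalized. Lu [13] allowed a general $\rho$ in order to handle zeros that are known in advance. His framework increases the penalties on these entries and solves an instance of (1) after each increase.

The methods of [13] work with the dual of (1) under an added constraint $X\preceq\beta I$, which we call a *cap*. A valid cap $\beta_\rho$ can be computed from the data, and the spectral projected gradient (SPG) method of Birgin et al. [2] can be applied with it. Lu argued that this may be slow when $\beta_\rho$ is large. His adaptive SPG (ASPG) method therefore starts from a small cap and raises it in stages. He proved finite termination [13, Theorems 2.8 and 2.9], and found that the method was usually faster than an adaptive version of Nesterov's smooth method. With equal penalties $\bar\rho$ and a fixed valid cap $\beta$, Nesterov's method needs at most $\sqrt2\,n\beta\bar\rho/\sqrt\epsilon$ iterations [12, Theorem 3.2].

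Several related results are known. Hager et al. [9] analyzed a closely related nonmonotone method, and proved an $O(1/k)$ rate for convex objectives and a linear rate under quadratic growth. Dalal and Rajaratnam [6] proved linear convergence of a dual gradient method for covariance selection without a cap, and Nakagaki et al. [14] developed a dual SPG method for more general log-determinant problems.

As for lower bounds, the Barzilai–Borwein (BB) stepsize [1] used by the SPG method can be as slow as steepest descent on a quadratic; see Dai [4], Li and Sun [11], and Yang and Yuan [16]. The zigzag orbit responsible for this is unstable. Li et al. [10] found an attracting cycle that excludes superlinear convergence on an open set of quadratics. Dai and Fletcher [5] and Burdakov et al. [3] gave cycles for BB methods without line search. We are not aware of an earlier lower bound for the ASPG method.

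In this paper, we determine how far the finite termination theorem for the ASPG method can be strengthened. Under the conditions on the parameters stated in Sections 2 and 3, we prove the following.

- The method takes $O(n^2\bar\beta^2\bar\rho^2/\epsilon)$ iterations plus a logarithmic term, where $\bar\beta$ bounds the caps (Theorem 2.3). For small penalties and sufficiently small $\epsilon$, the leading term is attained on the problem of Yuan and Lin (Theorem 3.5(a)). It is the square of the bound for Nesterov's method.
- For each small $\epsilon$, there is a well-conditioned $7\times7$ instance on which the ASPG method takes order $1/\epsilon$ iterations, while the nonadaptive method takes $O(\log(1/\epsilon))$ (Theorem 3.5(b)).
- For each $\delta>0$, there is a single instance, depending on the initial stepsize, on which the method takes $\Omega(\epsilon^{-1+\delta})$ iterations as $\epsilon\to0$ (Theorem 3.8). The nonadaptive method again converges linearly.

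An upper safeguard on the stepsize makes any gradient method slow on a sufficiently flat function. Our lower bounds do not use this effect. In all the iterations that they count, the BB step is neither truncated nor backtracked, and the constants do not depend on the safeguards.

Section 2 describes the methods and gives the upper bounds. Section 3 contains the lower bounds, which are the main contribution. Section 4 discusses their scope and a remedy.

### 1.1 Notation

We write $\langle X,Y\rangle=\mathrm{Tr}(XY^T)$, $X*Y$ for the entrywise product, and $\mathbf 1$ for the vector of ones. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The diagonal part of $\rho$ is $\mathrm{Diag}(\rho)$, and $\bar\rho=\max_{i,j}\rho_{ij}>0$. Scalar functions act on symmetric matrices through their eigenvalues. We write $a\asymp b$ if $a/b$ lies between two positive constants. Finally, $s_+=\max\{s,0\}$ and

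$$\varphi(s)=s_+-\log(1+s_+),\qquad \varphi'(s)=\frac{s_+}{1+s_+}.$$

All algorithms are analyzed in exact arithmetic.

## 2 The ASPG method and upper complexity bounds

In this section, we recall the SPG and ASPG methods and bound their iteration counts.

### 2.1 The methods

As in [13], we assume that $\underline\lambda:=\lambda_{\min}(\Sigma+\mathrm{Diag}(\rho))>0$. Then (1) has a unique solution $X^*$ [13, Proposition 2.2]. Let $\mathcal U$ be the set of symmetric matrices with entries in $[-1,1]$. By the optimality conditions, some $U^*\in\mathcal U$ satisfies

$$(X^*)^{-1}=\Sigma+\rho*U^*,\qquad \rho_{ij}U^*_{ij}X^*_{ij}=\rho_{ij}|X^*_{ij}|\quad\text{for all } i,j.\tag{2}$$

The bound $\beta_\rho\ge\lambda_{\max}(X^*)$ of [13, Proposition 2.6] is the largest root $t$ of

$$\log t-\underline\lambda t=f(\tilde X)+(n-1)(1+\log\underline\lambda),\tag{3}$$

where $\tilde X\succ0$ is an explicit matrix whose form we do not need.

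**Lemma 2.1.** *If $\Sigma+\mathrm{Diag}(\rho)$ is not a multiple of $I$, then $\beta_\rho>\lambda_{\max}(X^*)$. In all cases, $u=\underline\lambda\beta_\rho$ satisfies $u\ge1$ and*

$$u-1-\log u\ge\log\det\big((\Sigma+\mathrm{Diag}(\rho))/\underline\lambda\big).$$

*Proof.* Let $t=\lambda_{\max}(X^*)$. Under the first hypothesis,

$$f(\tilde X)\le f(X^*)<\log\det X^*-\underline\lambda\,\mathrm{Tr}X^*\le\log t-\underline\lambda t-(n-1)(1+\log\underline\lambda),$$

so $t<\beta_\rho$. Next, the left side of (3) is maximized at $1/\underline\lambda$, which gives $u\ge1$. The last claim follows by inserting $f(\tilde X)\le-n-\log\det(\Sigma+\mathrm{Diag}(\rho))$ into (3). ∎

For a cap $\beta$, the dual problem is to minimize over $\mathcal U$ the convex function

$$g_\beta(U)=\max_{0\prec X\preceq\beta I}\{\log\det X-\langle\Sigma+\rho*U,X\rangle\}.$$

The definition in [13] also imposes $X\succeq I/(\|\Sigma\|+\|\rho\|)$. This constraint is redundant because $\|\rho*U\|\le\|\rho\|$ on $\mathcal U$. With $W=\Sigma+\rho*U$, the maximizer $X_\beta(U)$ is obtained by applying $w\mapsto1/\max\{w,1/\beta\}$ to $W$. Hence

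$$g_\beta(U)=n\log\beta-\beta\,\mathrm{Tr}W+\mathrm{Tr}\,\varphi(\beta W-I),\qquad\nabla g_\beta(U)=-\rho*X_\beta(U),\tag{4}$$

and $\nabla g_\beta$ is Lipschitz with constant $\beta^2\bar\rho^2$. The duality gap is

$$\mathrm{gap}(U):=g_\beta(U)-f(X_\beta(U))=\max_{V\in\mathcal U}\langle\nabla g_\beta(U),U-V\rangle.\tag{5}$$

The SPG method combines the BB stepsize with the nonmonotone line search of Grippo et al. [8]. Its parameters are an integer $M\ge1$, numbers $0<\sigma_1<\sigma_2<1$, safeguards $0<\alpha_{\min}<\alpha_{\max}$, an initial stepsize $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$, and an Armijo parameter $\gamma$. Throughout, we assume $0<\gamma\le1/10$. The value in [13] is $10^{-4}$.

**The SPG method with cap $\beta$.** Starting from $U_0\in\mathcal U$, repeat the following for $k=0,1,\dots$

1. Stop if $\mathrm{gap}(U_k)\le\epsilon$.
2. Let $U_k+D_k$ be the projection of $U_k-\alpha_k\nabla g_\beta(U_k)$ onto $\mathcal U$. Starting from $\lambda_k=1$, multiply $\lambda_k$ by factors in $[\sigma_1,\sigma_2]$ until $U_{k+1}=U_k+\lambda_kD_k$ satisfies
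$$g_\beta(U_{k+1})\le\max_{0\le j\le\min\{k,M-1\}}g_\beta(U_{k-j})+\gamma\lambda_k\langle\nabla g_\beta(U_k),D_k\rangle.\tag{6}$$
3. Obtain $\alpha_{k+1}$ by truncating the BB quotient
$$\frac{\|U_{k+1}-U_k\|_F^2}{\langle U_{k+1}-U_k,\nabla g_\beta(U_{k+1})-\nabla g_\beta(U_k)\rangle}$$
to $[\alpha_{\min},\alpha_{\max}]$. A zero denominator gives $\alpha_{\max}$.

The *nonadaptive method* is the SPG method with cap $\beta_\rho$.

**The ASPG method.** Given $\beta_0\le\beta_\rho$ and $r_\beta>1$, run the SPG method with $\beta=\beta_0$. Stop if $\beta=\beta_\rho$ or if the output $U$ satisfies $\lambda_{\max}(X_\beta(U))<\beta$. Otherwise, replace $\beta$ by $\min\{r_\beta\beta,\beta_\rho\}$ and repeat from $U$. We call each SPG run a *stage*.

### 2.2 Upper bounds

The arguments of this subsection follow Hager et al. [9]. We adapt them to the stopping rule (5) and keep $\alpha_{\max}$ out of the leading term. For one SPG run, define

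$$L=\max\{\beta^2\bar\rho^2,1/\alpha_{\max}\},\qquad K=16n^2L/\sigma_1,\qquad A=L\alpha_{\max}\ge1,$$

$$e_k=g_\beta(U_k)-\min_{\mathcal U}g_\beta,\qquad\delta_k=-\langle\nabla g_\beta(U_k),D_k\rangle,\qquad p_k=\lambda_k\delta_k.$$

**Lemma 2.2.** *At every iteration $k\ge1$ that is performed, $\lambda_k\ge\sigma_1/A$ and*

$$\langle\nabla g_\beta(U_k),U_k-V\rangle\le\delta_k+\sqrt{L\delta_k}\,\|U_k-V\|_F\quad(V\in\mathcal U),\tag{7}$$

$$e_k\le\mathrm{gap}(U_k)\le p_k+\sqrt{Kp_k},\qquad e_{k+1}\le e_k-p_k+Ap_k/2.\tag{8}$$

*Proof.* The variational inequality for the projection gives $\|D_k\|_F^2\le\alpha_k\delta_k$ and

$$\langle\nabla g_\beta(U_k),U_k-V\rangle\le\delta_k+\|D_k\|_F\|U_k-V\|_F/\alpha_k.\tag{9}$$

Since $\alpha_k\ge1/L$ for $k\ge1$, we obtain (7). The descent lemma gives the last inequality of (8). It also shows that (6) holds whenever $\lambda_k\le\delta_k/(L\|D_k\|_F^2)$. Thus either $\lambda_k=1$ or

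$$\lambda_k\ge\frac{\sigma_1\delta_k}{L\|D_k\|_F^2}\ge\frac{\sigma_1}A.$$

The diameter of $\mathcal U$ is $2n$. If $\lambda_k=1$, the upper bound on the gap follows from (7). Otherwise,

$$\|D_k\|_F/\alpha_k\le\delta_k/\|D_k\|_F\le\sqrt{Lp_k/\sigma_1},$$

so each term on the right of (9) is at most $2n\sqrt{Lp_k/\sigma_1}$. Finally, $e_k\le\mathrm{gap}(U_k)$ by convexity. ∎

By (6), the maximum of the last $M$ errors is nonincreasing. Let $E_i$ be this maximum at iteration $iM+1$. For each $i\ge1$, there is an iteration $k$ with $(i-1)M<k\le iM$ such that

$$E_i=e_{k+1}\le E_{i-1}-\gamma p_k.\tag{10}$$

**Theorem 2.3.** *Suppose that $\epsilon\le1$ and $\alpha_{\max}\ge(\beta_0\bar\rho)^{-2}$. Then every cap used by the ASPG method is at most $\bar\beta=\max\{\beta_0,4r_\beta\lambda_{\max}(X^*)\}$, and the total number of iterations is at most*

$$C\Big(\frac{n^2\bar\beta^2\bar\rho^2}{\epsilon}+\alpha_{\max}\bar\beta^2\bar\rho^2\log\Big(2+\frac{n^2\bar\beta\bar\rho}{\epsilon}\Big)\Big),$$

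*where $C$ depends only on $M$, $\gamma$, $\sigma_1$ and $r_\beta$.*

*Proof.* Consider one stage, for which $L=\beta^2\bar\rho^2$. For $k$ as in (10), inequality (8) gives $E_i\le Ap_k/2+\sqrt{Kp_k}$.

Suppose that $E_i>\epsilon$. Either $E_{i-1}\ge(1+\gamma/A)E_i$, or else $p_k<E_i/A$ and $E_{i-1}<2E_i$. In the latter case, $p_k\ge E_i^2/(4K)$, and so $1/E_i-1/E_{i-1}\ge\gamma/(8K)$. The number of indices $i\ge1$ with $E_i>\epsilon$ is therefore at most

$$\frac{2A}\gamma\log\Big(1+\frac{e_0}\epsilon\Big)+\frac{8K}{\gamma\epsilon}.$$

Until termination, (8) also gives $p_k\ge\min\{\epsilon/2,\epsilon^2/(4K)\}$. By (10), at most $2/\gamma+4K/(\gamma\epsilon)$ further indices follow once $E_i\le\epsilon$. Since $e_0\le\mathrm{gap}(U_0)\le2n^2\beta\bar\rho$, the stage obeys the asserted bound with $\beta$ in place of $\bar\beta$.

Now let $\beta\ge4\lambda_{\max}(X^*)$, and let $X$ be the primal output of the stage. By (2), the eigenvalues $\mu_i$ of $(X^*)^{-1}X$ satisfy

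$$\sum_i(\mu_i-1-\log\mu_i)\le f(X^*)-f(X)\le\epsilon\le1.$$

Hence every $\mu_i<4$. This gives $\lambda_{\max}(X)<\beta$, and the method stops. All caps are thus at most $\bar\beta$, and summing a geometric series completes the proof. ∎

We next show that the nonadaptive method converges linearly.

**Proposition 2.4.** *Fix an instance in which $\Sigma+\mathrm{Diag}(\rho)$ is not a multiple of $I$. From any $U_0\in\mathcal U$, the nonadaptive method stops after $O(\log(1/\epsilon))$ iterations as $\epsilon\to0$. The constant depends only on the instance and the parameters.*

*Proof.* Let $\beta=\beta_\rho$. By (2) and (5), $U^*$ minimizes $g_\beta$. As a function of $W=\Sigma+\rho*U$, the objective is convex. By Lemma 2.1, it equals the strongly convex function $-n-\log\det W$ near $(X^*)^{-1}$. Since $\mathcal U$ is bounded, there is $\mu>0$ such that

$$e_k\ge\mu\|\rho*(U_k-U^*)\|_F^2.$$

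Let $V$ agree with $U^*$ on the support of $\rho$ and with $U_k$ elsewhere. Then $V$ is optimal and $\|U_k-V\|_F=O(\sqrt{e_k})$. By (7), $e_k=O(\delta_k)=O(p_k)$, and then $e_{k+1}=O(p_k)$ by (8). Now (10) gives $E_i=O(E_{i-1}-E_i)$, so $E_i$ decays geometrically. The same holds for $p_k$ by (6), and for the gap by (8). ∎

## 3 Lower complexity bounds

In this section, we construct instances on which the first stage of the ASPG method is slow. We use the starting point and initial cap of the experiments in [13].

**Assumption 1.** *$U_0=0$ and $\beta_0=1$.*

The choice $\beta_0=1$ is a normalization. Dividing $\Sigma$ and $\rho$ by a positive number and multiplying the cap by it leaves the iterates and gaps unchanged.

### 3.1 Reduced coordinates and an attracting zigzag

Let $T_1,\dots,T_q$ be positive multiples of symmetric $0$–$1$ matrices with zero diagonals and disjoint supports. Let $N_i$ be the number of nonzero entries of $T_i$, and take $\rho=\sum_ir_iT_i$ with $r_i>0$. For $|y_i|\le r_i$, let $U(y)$ equal $y_i/r_i$ on the support of $T_i$ and zero elsewhere. Put $G(y)=g_\beta(U(y))$. When $\beta=1$, formula (4) gives

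$$G(y)=\mathrm{Tr}\,\varphi\Big(\Sigma-I+\sum_iy_iT_i\Big)+\text{constant}.\tag{11}$$

**Lemma 3.1.** *Suppose that $X_\beta(U(y))$ is constant on the support of each $T_i$, for every $y$. Then the SPG iterates have the form $U(y)$. The trial point with $\lambda_k=1$ is obtained by truncating $y_i-\alpha_k(r_i^2/N_i)\partial_iG$ to $[-r_i,r_i]$. With $\Delta$ denoting the change over one step, the BB quotient and the gap are*

$$\frac{\sum_iN_i(\Delta y_i)^2/r_i^2}{\Delta y^T\Delta\nabla G}\qquad\text{and}\qquad\sum_i\big(r_i|\partial_iG|+y_i\partial_iG\big).\tag{12}$$

*Proof.* By (4) and the chain rule, $\nabla g_\beta(U(y))$ equals $r_i\partial_iG/N_i$ on the support of $T_i$ and vanishes off the support of $\rho$. The projection onto $\mathcal U$ acts entrywise. Substitution into the method and into (5) gives all the claims. ∎

To see the mechanism behind our examples, consider the BB method for

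$$\tfrac12(\theta+x)_+^2+\tfrac12(\theta-x)_+^2+z.$$

The first two terms are the small-scale limit of (11) for a $2\times2$ block with one eigenvalue on each side of $1$. The last term represents a direction of negligible curvature.

Suppose that $x$ changes sign at each step and that $\xi=|x|$ stays above $\theta$. Put $p=\xi+\theta$. Then $\xi$ and the stepsize $a$ evolve under the map

$$\Phi_\theta(\xi,a)=\Big(ap-\xi,\ \frac{a(p^2+1)}{p(ap+2\theta)}\Big).$$

At a fixed point of this map, $x$ zigzags forever and the stepsize never grows.

**Lemma 3.2.** *For $1/3<\theta<1/2$, the point $(1-\theta,2-2\theta)$ is fixed by $\Phi_\theta$, and the Jacobian there has spectral radius $\sqrt{2-3\theta}<1$.*

*Proof.* At this point $p=1$ and $ap+2\theta=2$, so it is fixed. The Jacobian is

$$\begin{pmatrix}1-2\theta&1\\-2(1-\theta)^2&\theta\end{pmatrix}.$$

Its trace is $1-\theta$ and its determinant is $2-3\theta\in(1/2,1)$. Its eigenvalues are therefore complex conjugates of the stated modulus. ∎

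The quadratic case is $\theta=0$, where the determinant is $2$ and the zigzag repels. The cap makes it attract by doubling the curvature on $[-\theta,\theta]$. To pass from this model to (11), we use the following standard fact.

**Lemma 3.3.** *Let a smooth map $\Phi$ have a fixed point at which its Jacobian $J$ has spectral radius less than one. Any ball about this point contains a compact neighborhood $B$ of it such that, for some $\eta>0$, all points within distance $\eta$ of $\Phi(B)$ belong to $B$. If the map and its fixed point depend smoothly on a parameter in a compact interval, and the radius of the ball is fixed, then $\eta$ can be chosen independently of the parameter.*

*Proof.* The matrix $J$ is a strict contraction in the norm $(\sum_{i\ge0}\|J^iu\|^2)^{1/2}$. Take for $B$ a small ball in this norm on which $\Phi$ is also a strict contraction. The norm and the contraction factor vary continuously with the parameter. ∎

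### 3.2 Worst-case instances

In this subsection, each $T_i$ has ones in a single pair of symmetric entries, which we call a *marked pair*, and $r_i=\bar\rho$. The hypothesis of Lemma 3.1 then holds automatically. The method becomes the Euclidean SPG method for $G$ on $[-\bar\rho,\bar\rho]^q$, with stepsizes $a_k=\alpha_k\bar\rho^2/2$. We assume that

$$0<\bar\rho\le1/50,\qquad\alpha_{\min}\le1/(2\bar\rho^2),\qquad\alpha_{\max}\ge3/\bar\rho^2.\tag{13}$$

Thus quotients $a_k\in[1/4,3/2]$ are not truncated. For the safeguards $10^{\pm15}$ of [13], condition (13) holds whenever $10^{-7}\le\bar\rho\le1/50$.

Our covariance matrices have the form

$$\Sigma=\begin{pmatrix}1&0.1\\0.1&1\end{pmatrix}\oplus\begin{pmatrix}1+t&x_0\\x_0&1+t\end{pmatrix}\oplus S.\tag{14}$$

We mark the off-diagonal pair in each of the first two blocks, and $m$ pairs in $S$. Up to a constant, (11) becomes

$$G=\varphi(0.1+v)+h(x)+F(z),\qquad h(x)=\varphi(t+x)+\varphi(t-x).$$

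Here $y=(v,x-x_0,z)$ with $z\in\mathbb R^m$, and $F$ is the contribution of $S$. The first block brings the stepsize to a suitable value, whatever $\alpha_0$ is. The second block holds it there, while $z$ crosses the box slowly.

**Proposition 3.4.** *There is an absolute constant $\zeta\in(0,1/4)$ with the following property. Assume (13). Let $S=S_c\succ0$ be a family of matrices of fixed order with $m$ fixed marked pairs. Suppose that, for all small $c>0$, the function $F$ is twice continuously differentiable on $\|z\|_\infty\le\zeta\bar\rho$ and satisfies there*

$$\big|\sqrt m\,\partial_iF/c-1\big|\le\zeta\quad(1\le i\le m),\qquad\|\nabla^2F\|\le\zeta.\tag{15}$$

*Then, for all small $c$, there are $t$ and $x_0$, tending to zero with $c$, such that the SPG iterates with cap $1$ for (14) satisfy*

$$\mathrm{gap}(U_k)>\bar\rho\sqrt m\,c/2\qquad\text{for all }k\le\zeta\bar\rho\sqrt m/(4c).$$

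*In these iterations, no BB quotient is truncated and $\lambda_k=1$.*

*Proof.* We first steer the iterates into the zigzag, and then show that they remain in it.

*Step 1.* Let $v_0=0$ and $v_1=\max\{-\bar\rho,-a_0/11\}$. If $v_1=-\bar\rho$, put $j=1$. Otherwise, put $j=2$ and $v_2=-\bar\rho$. Define

$$\hat a_k=(1.1+v_{k-1})(1.1+v_k)\in[1.16,1.21]\qquad(1\le k\le j).$$

These are the BB quotients of $\varphi(0.1+v)$ alone. Put $\theta=1-\hat a_j/2\in[0.39,0.42]$ and $t=\theta c$.

Let $c\to0$ with $0\le x_0\le c^{1/4}$. During the first $j$ steps, the variables $x$ and $z$ and the corresponding partial derivatives tend to zero, uniformly in $x_0$. The variable $v$ therefore dominates both the line search and the BB quotient.

On $[-\bar\rho,0]$, the derivative $\varphi'(0.1+v)$ lies in $[2/27,1/11]$. Thus a move from $v_{k-1}$ to $v_k$ achieves at least $22/27$ of the decrease predicted by the gradient. Also, any stepsize of at least $1$ sends $v$ to $-\bar\rho$. For small $c$, it follows that the first $j$ steps are accepted with $\lambda_k=1$, that $v$ takes the values $v_1,\dots,v_j$, and that $a_k=\hat a_k+o(1)$. Afterwards $v$ stays at $-\bar\rho$, because its partial derivative is positive.

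In particular, $x_j$ is a continuous function of $x_0\in[0,c^{1/4}]$, and it vanishes at $x_0=0$. At $x_0=c^{1/4}$ we have

$$x_1=(1-a_0)x_0+a_0x_0^2+O(c^{3/4}).$$

Hence $|x_1|\ge c^{1/2}/2$ for small $c$, whether or not $a_0=1$. If $j=2$, then $|x_2|=(\hat a_1-1+o(1))|x_1|$. In either case $|x_j|/c\to\infty$. By the intermediate value theorem, we can choose $x_0$ so that $|x_j|=(1-\theta)c$. With this choice, $(|x_j|/c,a_j)$ tends to the fixed point of $\Phi_\theta$, and $z_j=O(c)$.

*Step 2.* Apply Lemma 3.3 to $\Phi_\theta$ for $\theta\in[0.39,0.42]$, with a ball of radius $1/20$. This gives a set $B$ and an absolute constant $\eta$.

Consider an iterate with $v=-\bar\rho$, $(\xi,a)=(|x|/c,a)\in B$ and $\|z\|_\infty\le3\zeta\bar\rho/4$. Then $\xi\ge0.53>\theta$, $p=\xi+\theta\in[0.95,1.05]$ and $a\in[1.1,1.3]$. We mark quantities at the trial point by a superscript $+$. All implied constants in this step are absolute.

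For small $c$, neither $x$ nor $z$ is truncated, and (15) holds between $z$ and $z^+$. Since $h'(x)=\mathrm{sign}(x)\,cp\,(1+O(c))$,

$$x^+=-\mathrm{sign}(x)\,c\,\big(ap-\xi+O(c)\big).$$

As $\Phi_\theta(B)\subseteq B$, we have $ap-\xi\ge0.53$. Hence $x$ changes sign, $\xi^+>\theta$, and $p+p^+=ap+2\theta+O(c)$. By (15), the BB quotient is

$$a^+=\frac{a^2c^2\big(p^2+1+O(\zeta+c)\big)}{ac^2\big(p(p+p^+)+O(\zeta+c)\big)}.$$

Therefore $(\xi^+,a^+)=\Phi_\theta(\xi,a)+O(\zeta+c)$. Moreover,

$$\Delta G/c^2=\tfrac12\big((p^+)^2-p^2\big)-a+O(\zeta+c)\le-1+O(\zeta+c),$$

$$\gamma\nabla G^T\Delta y/c^2=-\gamma a(p^2+1)+O(\zeta+c)\ge-0.3-O(\zeta+c).$$

Fix $\zeta$ to be a sufficiently small absolute constant. For all small $c$, the trial point then passes (6), and $(\xi^+,a^+)\in B$.

*Step 3.* Each iteration covered by Step 2 changes every $z_i$ by at most $2c/\sqrt m$. By induction, Step 2 applies for $j\le k\le\zeta\bar\rho\sqrt m/(4c)$, and $\|z_k\|_\infty\le\zeta\bar\rho/2+O(c)$ from the start up to that index. All terms of the gap in (12) are nonnegative. Keeping only those of $z$ gives

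$$\mathrm{gap}(U_k)\ge(1-\zeta)^2\bar\rho\sqrt m\,c>\bar\rho\sqrt m\,c/2.\qquad∎$$

We can now prove the first main result.

**Theorem 3.5.** *Suppose that Assumption 1 and (13) hold. There is an absolute constant $c_0>0$ such that the following statements hold for every $\epsilon$ below a threshold depending only on $n$, $\bar\rho$ and $\alpha_0$.*

*(a) For $n\ge7$ and $\rho=\bar\rho(\mathbf 1\mathbf 1^T-I)$, there is $\Sigma\succ0$ with $1<\lambda_{\max}(X^*)<1.15$ on which the first stage of the ASPG method takes at least $c_0n^2\bar\rho^2/\epsilon$ iterations.*

*(b) For $n=7$, there are $\Sigma$ with $\|\Sigma-I\|\le0.11$ and $\rho$ with entries in $\{0,\bar\rho\}$ on which the first stage takes at least $c_0\bar\rho^2/\epsilon$ iterations. On the same instance, the nonadaptive method takes $O(\log(1/\epsilon))$ iterations, with an absolute constant.*

*Proof.* With $c=2\epsilon/(\bar\rho\sqrt m)$, Proposition 3.4 gives at least $\zeta m\bar\rho^2/(8\epsilon)$ iterations. It remains to choose $S$.

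(a) Let $S=\tau^{-1}(I+\mathbf 1\mathbf 1^T/(n-4))$, of order $n-4$, and mark all its off-diagonal pairs. Then $m=(n-4)(n-5)/2\ge n^2/17$. Let $Z$ be the symmetric matrix with zero diagonal and off-diagonal entries $z$. For small $\tau$, we have $S+Z\succ I$ on the whole box, so $F=-\log\det(S+Z)$ up to a constant. Hence

$$\partial_iF=\tau/(n-4)+O(\tau^2),\qquad\nabla^2F=O(\tau^2),$$

and (15) holds with $c=\sqrt m\,\tau/(n-4)$.

On the box, the matrix $\Sigma+\sum_iy_iT_i$ has all eigenvalues at least $0.87$, and its first block has an eigenvalue at most $0.92$. By (2), $1<\lambda_{\max}(X^*)<1.15$. Finally, $X_1(U_k)$ and $X^*$ are block diagonal. Penalizing the entries between blocks therefore changes neither the iterates, nor the gaps, nor the validity of (2).

(b) Let

$$S=\begin{pmatrix}1.1&\tau&\tau\\\tau&0.9&0\\\tau&0&0.9\end{pmatrix},$$

and mark only its pair $(2,3)$. After $z$ is inserted there, the only eigenvalue above $1$ is

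$$1+z/2+\sqrt{(0.1-z/2)^2+2\tau^2}=1.1+\frac{10\tau^2}{1-5z}+O(\tau^4).$$

This expression is analytic in $(z,\tau^2)$. With $c=50\tau^2/11$, we obtain $F'(z)=c(1-5z)^{-2}+O(c^2)$ and $F''(z)=O(c)$. Thus (15) holds with $m=1$. Also, $\|\Sigma-I\|\to0.1$ as $c\to0$.

Now consider the nonadaptive method. Since $\Sigma$ has eigenvalues $0.9$ and $1.1$, Lemma 2.1 gives $u-1-\log u\ge\log(11/9)$. Hence $\beta_\rho>u>3/2$. On the whole box, the eigenvalues of $W=\Sigma+\sum_iy_iT_i$ lie in $[0.87,1.13]$. The cap $\beta_\rho$ is therefore inactive, and the objective is $-n-\log\det W$.

The Hessian of this objective in $y$ lies between $\mu I$ and $\Lambda I$, where $\mu=2/1.13^2$ and $\Lambda=2/0.87^2<1.7\mu$. For $k\ge1$, it follows that $a_k\in[1/\Lambda,1/\mu]\subset[1/4,3/2]$. A full step achieves at least the fraction $1-a_k\Lambda/2>0.15$ of the predicted decrease, so it is accepted. It multiplies the distance to the minimizer by at most

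$$\max\{a_k\Lambda-1,\ 1-a_k\mu\}<0.7.$$

By (12), the gap vanishes at the minimizer and is Lipschitz in $y$ with an absolute constant. This proves the logarithmic bound. ∎

In part (a), $\bar\beta\le5r_\beta$. The leading term of Theorem 2.3 is therefore sharp, up to a factor depending only on $M$, $\gamma$, $\sigma_1$ and $r_\beta$.

### 3.3 Sublinear convergence on a single instance

The instances above depend on $\epsilon$, so they leave open whether the ASPG method converges linearly on each fixed instance. We now show that it does not.

On a fixed instance, the slope $c$ tends to zero, while the zigzag needs $t/c\in(1/3,1/2)$. We therefore make $t$ a variable and arrange for it to remain proportional to $c$. The slope is supplied by a chain of repeated squarings, a device familiar from error bounds for linear matrix inequalities [15].

Fix an integer $d\ge0$. Put $b=1/10$ and $\chi(s)=\sqrt{b^2/4+s^2}-b/2$. For $y=(x,u,w_0,\dots,w_d)$, define

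$$t=u-w_0,\qquad s_j=\chi(w_j)-w_{j+1}\quad(0\le j\le d),\qquad w_{d+1}:=0,$$

$$H(x,t)=\varphi(t+x)+\varphi(t-x)+2\varphi(t),\qquad F(w)=2\sum_{j<d}\varphi(s_j)+4\varphi(s_d).$$

We first realize $H+F$ in the form (11).

**Lemma 3.6.** *Let $q=d+3$, $n=2\cdot4^q$ and $N=2^{q-2}$. There are matrices $T_1,\dots,T_q$ of order $n$ as in Subsection 3.1, and a symmetric matrix $C$ with spectrum $\{0,-b\}$, such that:*

*(i) every spectral function of $C+\sum_iy_iT_i$ is constant on the support of each $T_i$;*

*(ii) for $y$ near zero, $\mathrm{Tr}\,\varphi(C+\sum_iy_iT_i)=N\big(H(x,t)+F(w)\big)$.*

*Proof.* Let $f_\pm=\frac12(1,\pm1,1,\pm1)^T$, $P_{\pm1}=f_\pm f_\pm^T$ and $P_0=I_4-P_1-P_{-1}$. The matrix $T=P_1-P_{-1}$ is half the adjacency matrix of a $4$-cycle. Each of the three projectors has constant diagonal and is constant on the support of $T$.

On $(\mathbb R^4)^{\otimes q}\otimes\mathbb R^2$, let $T_i$ act as $T$ in factor $i$ and as the identity in the others. For $v\in\{0,\pm1\}^q$, put

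$$P_v=P_{v_1}\otimes\cdots\otimes P_{v_q}\otimes I_2.$$

These projectors are mutually orthogonal and sum to $I$. Each is constant on the support of every $T_i$, and

$$\sum_iy_iT_i=\sum_v(v^Ty)P_v.$$

The rank of $P_v$ is $N$, $2N$ or $4N$ when $v$ has three, two or one nonzero entries, respectively.

Let $V$ consist of the three vectors $v$ for which $v^Ty$ is $t+x$, $t-x$ or $t$. For $0\le j\le d$, let $v_j^\pm$ be the vector for which $v^Ty=\pm w_j-w_{j+1}$. All these vectors are distinct.

Obtain $R_j$ from the tensor product $P_{v_j^+}$ by replacing the factor belonging to $w_j$ with $f_+f_-^T+f_-f_+^T$, and the last factor with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $R_j$ is symmetric, interchanges the ranges of $P_{v_j^+}$ and $P_{v_j^-}$ isometrically, and annihilates the other ranges. Because of its last factor, it vanishes on the support of every $T_i$. Define

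$$C=-bI+b\sum_{v\in V}P_v+\frac b2\sum_{j=0}^d\big(P_{v_j^+}+P_{v_j^-}+R_j\big).$$

Consider the span of all the $P_v$ and $R_j$. In a suitable orthonormal basis, its elements are exactly the matrices that act as copies of one symmetric $2\times2$ matrix on each paired range, and as a scalar on each remaining range. This span is therefore closed under spectral functions, which proves (i).

On the $j$th paired range, $C+\sum_iy_iT_i$ consists of copies of

$$\begin{pmatrix}w_j&b/2\\b/2&-w_j\end{pmatrix}-(b/2+w_{j+1})I.$$

One eigenvalue of this matrix is $s_j$, and the other is near $-b$. On the range of $P_v$ with $v\in V$, the eigenvalue is $v^Ty$. All remaining eigenvalues are near $-b$. Counting multiplicities gives (ii). ∎

Let $\tilde F$ be the analytic function obtained from $F$ by replacing $\varphi$ with $\tilde\varphi(s)=s-\log(1+s)$. Write $\tilde F_j=\partial\tilde F/\partial w_j$. Near zero,

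$$\nabla^2\tilde F(w)=\mathrm{diag}(0,2,\dots,2)+O(\|w\|).\tag{16}$$

**Lemma 3.7.** *Let $\ell=2^{d+2}-1$. Suppose that $w$ is sufficiently small, $\tilde F_0>0$, and $|\tilde F_j|\le\tilde F_0$ for $j\ge1$. Then all $w_j$ and $s_j$ with $0\le j\le d$ are positive, so that $F=\tilde F$ near $w$. Moreover, $\|w\|\asymp w_0$ and $\tilde F_0\asymp w_0^\ell$.*

*There are arbitrarily small $w$ with $\tilde F_0>0$ and $\tilde F_j=0$ for all $j\ge1$.*

*Proof.* Put $\mu_j=2\tilde\varphi'(s_j)$ for $j<d$, and $\mu_d=4\tilde\varphi'(s_d)$. Then

$$\tilde F_0=\chi'(w_0)\mu_0,\qquad\tilde F_j=\chi'(w_j)\mu_j-\mu_{j-1}\quad(j\ge1).$$

Near zero, $|\chi'|\le1/2$, so $|\mu_0|\ge2\tilde F_0$. If $|\mu_{j-1}|\ge2\tilde F_0$, then

$$\chi'(w_j)\mu_j/\mu_{j-1}\in[1/2,3/2],$$

and so $|\mu_j|\ge|\mu_{j-1}|$. By induction, this inclusion holds for every $j\ge1$. Hence all $w_j$ and $s_j$ are nonzero, and $s_{j-1}\asymp w_js_j$, with matching signs.

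For small $w$, we thus have $|s_{j-1}|\le|w_j|/2$. The identity $w_j+s_{j-1}=\chi(w_{j-1})$ now gives $w_j>0$ and $w_j\asymp w_{j-1}^2$ for $j\ge1$. Since $s_d=\chi(w_d)>0$, all $s_j$ are positive. Then $\tilde F_0>0$ gives $w_0>0$, and

$$\tilde F_0\asymp w_0w_1\cdots w_d\cdot w_d^2\asymp w_0^\ell.$$

For the last claim, fix a small $w_0\ne0$. By (16) and the implicit function theorem, the equations $\tilde F_j=0$, $j\ge1$, have a small solution. Suppose that $\tilde F_0=0$ there. Then successively $\mu_0=0$, $w_1>0$, $\mu_1=0$, and so on. This ends with $w_d\ne0$ and $\mu_d=0$, which is impossible. As $\tilde F$ is even in $w_0$, one sign of $w_0$ gives $\tilde F_0>0$. ∎

We now prove the second main result.

**Theorem 3.8.** *Suppose that Assumption 1 holds, $\alpha_{\min}\le0.9\alpha_0$ and $\alpha_{\max}\ge1.1\alpha_0$. Let $d\ge0$ and $\ell=2^{d+2}-1$. There is an instance of (1), depending only on $d$ and $\alpha_0$, with $n=2\cdot4^{d+3}$ and $\|\Sigma-I\|\le0.11$, on which the first stage of the ASPG method takes*

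$$\Theta\big(\epsilon^{-1+1/\ell}\big)$$

*iterations as $\epsilon\to0$. In this stage, $\lambda_k=1$ and every BB quotient is within $5\%$ of $\alpha_0$. On the same instance, the nonadaptive method takes $O(\log(1/\epsilon))$ iterations.*

*Proof.* We choose the data, find an attracting fixed point of a rescaled iteration, and show that the true iterates stay near it.

*Step 1.* Take $\Sigma=I+C+\sum_i\hat y_iT_i$, where the small vector $\hat y$ is chosen in Step 3. We shift the coordinates of Lemma 3.1 so that the starting point is $y=\hat y$.

Let $\kappa\in(0,1)$, to be chosen in Step 2, and put

$$\nu=9/5,\qquad\omega=\frac{\kappa\nu^2}{1+\kappa\nu^2}.$$

Assign weights $\kappa_i$ to the coordinates: $1$ for $x$, $\kappa(1-\omega)$ for $u$, $\kappa\omega$ for $w_0$, and $5/12$ for $w_1,\dots,w_d$. Define the penalties by $r_i^2=6\kappa_iN_i/(5N\alpha_0)$, and put $a_k=6\alpha_k/(5\alpha_0)$. Thus $a_0=6/5$.

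Let $\Gamma=H+\tilde F$. By Lemmas 3.1 and 3.6, the SPG method takes the form

$$\Delta y_i=-a\kappa_i\partial_i\Gamma,\qquad a^+=\frac{\sum_i(\Delta y_i)^2/\kappa_i}{\Delta y^T\Delta\nabla\Gamma},\tag{17}$$

as long as the iterates are small, $F=\tilde F$ near them, and no truncation or backtracking occurs. We analyze (17) and verify these conditions in Step 3.

*Step 2.* Put

$$c=\omega\tilde F_0/\nu,\qquad\xi=|x|/c,\qquad\theta=t/c,\qquad\pi=(\tilde F_1,\dots,\tilde F_d)/c,$$

and abbreviate $p=\xi+\theta$ and $\psi=p+2\theta-\nu$. We call $(\xi,a,\theta,\pi)$ the *state*. Suppose that $c>0$, that $w$ is small, and that the state is near $(3/5,6/5,2/5,0)$. Then $0<t<|x|$, so

$$H_x=\mathrm{sign}(x)\,c\,(p+O(c)),\qquad H_t-\omega\tilde F_0=c\,(\psi+O(c)).$$

Since $\partial_u\Gamma=H_t$ and $\partial_{w_0}\Gamma=\tilde F_0-H_t$, iteration (17) gives

$$\Delta t=-a\kappa c\,(\psi+O(c)),\qquad\Delta w_0=-a\omega c\,\big(1/\nu-\kappa\psi+O(c)\big).\tag{18}$$

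The choice of $\omega$ also gives the identity

$$\kappa(1-\omega)H_t^2+\kappa\omega(\tilde F_0-H_t)^2=\kappa(H_t-\omega\tilde F_0)^2+c^2,$$

which evaluates the contribution of $u$ and $w_0$ to the numerator in (17). The denominator in (17) equals

$$\Delta x\,\Delta H_x+\Delta t\,\Delta H_t+\Delta w^T\Delta\nabla\tilde F.$$

Finally, $\Delta w=O(c)$ and $c=O(\|w\|)$. By (16),

$$c^+=c\,(1+O(\|w\|)),\qquad\Delta\tilde F_j=2\Delta w_j+O(c\|w\|)\quad(j\ge1).$$

Combining these relations, we find that the next state is $\Psi(\xi,a,\theta,\pi)+O(\|w\|)$, where $\Psi$ is defined by

$$\xi^+=ap-\xi,\qquad\theta^+=\theta-\kappa a\psi,\qquad\pi^+=(1-5a/6)\pi,$$

$$a^+=a\,\frac{p^2+1+\kappa\psi^2+\frac5{12}\|\pi\|^2}{p(p+p^+)+\kappa\psi(\psi-\psi^+)+\frac5{12}\pi^T(\pi-\pi^+)}.$$

Here $p^+$ and $\psi^+$ are formed from $\xi^+$ and $\theta^+$.

The point $(3/5,6/5,2/5,0)$ is fixed by $\Psi$. In the Jacobian at this point, the rows and columns of $\pi$ vanish. With $\kappa'=6\kappa/5$, the block belonging to $(\xi,a,\theta)$ is

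$$\begin{pmatrix}\frac15&1&\frac65\\[2pt]-\frac{18}{25}+\frac35\kappa'&\frac25&-\frac{48}{25}+\frac95\kappa'\\[2pt]-\kappa'&0&1-3\kappa'\end{pmatrix}.$$

Its characteristic polynomial is

$$(z-1)\big(z^2-\tfrac35z+\tfrac45\big)+\tfrac35\kappa'(5z^2-2z+1).$$

At $\kappa'=0$, two roots have modulus $\sqrt{4/5}$. The third root is $1-2\kappa'+O(\kappa'^2)$. We fix $\kappa>0$ so small that all roots lie inside the unit circle.

*Step 3.* Take $B$ and $\eta$ from Lemma 3.3 for $\Psi$, with $B$ within distance $1/20$ of the fixed point. Up to errors $O(\|w\|)$, the quantities $\Delta\Gamma/c^2$ and $\nabla\Gamma^T\Delta y/c^2$ are continuous functions of the state. At the fixed point, these functions equal $-6/5$ and $-12/5$. We can therefore choose $B$ so small that

$$\Delta\Gamma\le\tfrac1{10}\nabla\Gamma^T\Delta y\tag{19}$$

whenever the state is in $B$ and $w$ is small.

By Lemma 3.7, choose a sufficiently small $\hat w$ with $\tilde F_0>0$ and $\pi=0$. With the corresponding $c$, set $\hat x=3c/5$ and $\hat u=\hat w_0+2c/5$. The initial state is then the fixed point.

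We claim that, at every step, the state lies in $B$, Lemma 3.7 applies, and $w_0\le\hat w_0$. Suppose that this holds at one step. Then $\|w\|$ and $\|w^+\|$ are $O(\hat w_0)$, with constants independent of the step. Hence $c^+>0$, the error in Step 2 is less than $\eta$, and the next state lies in $B$. In particular, $|\tilde F_j^+|\le c^+\le\tilde F_0^+$ for $j\ge1$, so Lemma 3.7 applies at $w^+$. Since $|\psi|\le1/5$ on $B$, equation (18) gives

$$w_0-w_0^+\asymp c\asymp w_0^\ell.\tag{20}$$

This proves the claim.

It follows that $F=\tilde F$ near every iterate. All iterates are $O(\hat w_0)$, so Lemma 3.6(ii) applies and $|y_i-\hat y_i|\le r_i/2$. By (19), every full step is accepted. Since $|a-6/5|\le1/20$, every BB quotient is within $5\%$ of $\alpha_0$ and is not truncated. Thus (17) is exactly the SPG method.

*Step 4.* By (20), $w_0^{1-\ell}$ increases at each step by an amount between two positive constants. Hence $w_0\asymp k^{-1/(\ell-1)}$ at iteration $k\ge1$. By (12),

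$$\mathrm{gap}(U_k)\asymp\|\nabla\Gamma\|\asymp c\asymp k^{-\ell/(\ell-1)},$$

which gives the stated iteration count. For small $\hat y$, we have $\|\Sigma-I\|\le0.11$, and $\Sigma$ has eigenvalues near both $0.9$ and $1$. Thus $\beta_\rho>1=\beta_0$ by Lemma 2.1, and Proposition 2.4 gives the claim for the nonadaptive method. ∎

## 4 Concluding remarks

In this paper, we determined the leading term of the worst-case complexity of the ASPG method, for small penalties and as $\epsilon\to0$. It is the square of the corresponding bound for Nesterov's smooth method. We also showed that no bound $O(\epsilon^{-1+\delta})$ with a fixed $\delta>0$ holds on all instances, even if its constant may depend on the instance.

In Theorems 3.5(b) and 3.8, the loss comes from solving a stage to full accuracy although its cap is too small. A simple remedy is to raise the cap whenever a stage with $\beta<\beta_\rho$ exceeds a fixed number of iterations. The early stages then have bounded total cost, and Proposition 2.4 gives $O(\log(1/\epsilon))$ iterations on every instance satisfying its hypothesis.

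Our results concern small tolerances and do not conflict with the experiments of [13], which used random instances and $\epsilon=0.1$. We have not run numerical experiments. The instances of Theorem 3.8 rely on an exact symmetry, and we do not claim that their slow convergence survives perturbations that break it. Their dimension is also exponential in $d$, and we do not know the largest exponent attainable in a given dimension.
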